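# The optimal convergence rate of alternating direction methods with arbitrary penalty schedules for two-block separable convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** An alternating direction method of multipliers (ADMM) for two-block separable convex programming solves a sequence of subproblems, each specified by a block and a penalty parameter. We determine, up to absolute constants, the best worst-case accuracy obtainable from an arbitrary schedule of this kind. The penalties may differ between the blocks, oscillate, or tend to zero or infinity, and the blocks may be visited in any order. To each schedule we attach an explicit index $K$. Assuming that a KKT point exists and that the subproblems are solved exactly, we construct methods that read the schedule online and, once $K$ exceeds an absolute constant, achieve objective error, constraint violation and KKT residual $\mathcal O(1/K)$. Conversely, every deterministic method that sees the objective only through the prescribed subproblems has error $\Omega(1/K)$ on some convex quadratic program whose dimension is proportional to the length of the schedule. Hence dimension-free convergence is possible if and only if $\sum\min\{\beta_k,1/\beta_k\}^{1/2}$ diverges over the penalties $\beta_k$ of each block.

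**Keywords:** Alternating direction method of multipliers; convex programming; variable penalty parameters; oracle complexity.

**AMS subject classifications.** 90C25, 90C60, 65K05

## 1 Introduction

The subject of this paper is the linearly constrained convex program

$$\min\{\theta_1(x_1)+\theta_2(x_2)\mid A_1x_1+A_2x_2=b,\ x_1\in\mathcal X_1,\ x_2\in\mathcal X_2\},\tag{1}$$

with convex functions $\theta_i:\mathcal R^{n_i}\to\mathcal R$, nonempty closed convex sets $\mathcal X_i$, matrices $A_i\in\mathcal R^{l\times n_i}$ and a vector $b\in\mathcal R^l$. Sparse signal recovery gives a typical instance: $\theta_1=\mu\|\cdot\|_1$, $\theta_2=\frac12\|A\cdot-y\|^2$, and the constraint is $x_1-x_2=0$. Splitting methods treat (1) one block at a time, through subproblems of the form

$$\min_{x\in\mathcal X_i}\Big\{\theta_i(x)-\langle\lambda,A_ix\rangle+\frac\beta2\|A_ix-v\|^2\Big\}.\tag{2}$$

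Such a method has two ingredients. One is its *schedule*, the list of blocks $i$ and penalties $\beta$ that it uses. The other is its rule for choosing $\lambda$ and $v$. We ask how much accuracy the best rule can extract from a given schedule.

### 1.1 Existing algorithms

The classical ADMM [1, 2] alternates between the blocks with one constant penalty. Its ergodic rate is $\mathcal O(1/N)$ [3], while its KKT residual can be of order $N^{-1/2}$ [4]. Halpern-type acceleration reduces the residual to $\mathcal O(1/N)$, again with a constant penalty [5, 6].

Liu, Duan and Sun [7] gave the two blocks different penalties. Without proximal terms, their symmetric generalized ADMM (SGADMM) is

$$\begin{cases}
x_1^{k+1}\in\operatorname{argmin}_{x_1\in\mathcal X_1}\{\theta_1(x_1)-\langle\lambda^k,A_1x_1\rangle+\frac{\alpha\beta}2\|A_1x_1+A_2x_2^k-b\|^2\},\\
x_2^{k+1}\in\operatorname{argmin}_{x_2\in\mathcal X_2}\{\theta_2(x_2)-\langle\lambda^k,A_2x_2\rangle+\frac{(2\alpha-1)\beta}2\|A_1x_1^{k+1}+A_2x_2-b\|^2\},\\
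\lambda^{k+1}=\lambda^k-\alpha\beta(A_1x_1^{k+1}+A_2x_2^k-b)-\beta A_2(x_2^{k+1}-x_2^k).
\end{cases}\tag{3}$$

They proved convergence for every $\alpha\in[1,+\infty)$ and suggested that larger $\alpha$ is beneficial. This raises the question of how large, and how unequal, the penalties can usefully be. For Douglas–Rachford splitting with two constant unequal step sizes, the exact convergence region was found in [8], and variable relaxation is treated in [9].

Results for varying penalties usually restrict the variation. Adaptive schemes require summable changes [10, 11]. Accelerated schemes such as [12, 13] use a growth law designed for their analysis. Projective splitting [14, 15] allows free variation within a compact subinterval of $(0,\infty)$, provided that each block is revisited within a bounded number of steps. The known $\Omega(1/N)$ lower bound [12, 16] is the same for all penalties, so it does not distinguish good schedules from bad ones.

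The closest precedent for our question concerns a single function. Güler's accelerated proximal point method [17] accepts arbitrary penalties and has objective error $\mathcal O((\sum_k\beta_k^{-1/2})^{-2})$.

### 1.2 Contributions and organization

A *schedule* is a list $\mathcal S=((i_k,\beta_k))_{k=1}^N$ of *calls*, with $i_k\in\{1,2\}$ and $\beta_k>0$. Fix $\sigma>0$, which sets the relative scale of primal and dual errors. The *weight* of call $k$ is

$$q_k=\min\{\beta_k/\sigma,\ \sigma/\beta_k\}^{1/2}\in(0,1].$$

A *selector* is a map $\pi:\{1,\dots,N\}\to\{1,2\}$. It *charges* call $k$ if $\pi(k)=i_k$. Let $J(\pi)$ be the number of maximal intervals on which $\pi$ is constant, and let $Q(\pi)$ be the total weight of the charged calls. The *index* of the schedule is

$$K(\mathcal S)=\min_\pi\big\{J(\pi)+Q(\pi)^2\big\}.\tag{4}$$

Our main result is that, under Assumptions 2.1 and 2.2 below, **the optimal dimension-free error of deterministic methods with schedule $\mathcal S$ is $\Theta(D/K(\mathcal S))$** whenever $K(\mathcal S)$ exceeds an absolute constant. Here $D$ bounds the initial distance to a KKT point. The result has three parts.

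1. A method with explicit linear updates attains this rate for the objective error and the constraint violation (Theorem 3.1).
2. A multistage version attains it for the KKT residual of exact subproblem solutions (Theorem 3.2). Neither method needs $D$ or any future part of the schedule.
3. No deterministic method does better, even if it knows the whole schedule in advance (Theorem 4.1).

For example, the subproblems of (3) still support the rate $1/N$ when $\alpha$ grows linearly with $k$, and quadratic growth leaves the rate $1/\log^2N$. Unequal penalties also create a timing effect. Two penalty sequences can each support the rate $1/N$ when used in both blocks, but only $1/\log N$ when one is assigned to each block.

Section 2 fixes the model. Section 3 presents the methods and their rates. Section 4 proves the lower bound and discusses its consequences, and Section 5 concludes.

## 2 Preliminaries

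All norms are Euclidean unless marked otherwise. We set $\theta_i=+\infty$ outside $\mathcal X_i$, write $\theta(x)=\theta_1(x_1)+\theta_2(x_2)$, and denote the optimal value of (1) by $\theta^*$. We fix a decomposition $b=b_1+b_2$, in which $b_i$ is the initial guess for $A_ix_i$. The initial guess for the multiplier is $0$.

**Assumption 2.1.** Every subproblem (2) has a solution. This holds, for instance, if $A_1$ and $A_2$ have full column rank.

**Assumption 2.2.** There is a point $(x_1^*,x_2^*,\lambda^*)$ with $A_i^\top\lambda^*\in\partial\theta_i(x_i^*)$ for $i=1,2$ and $A_1x_1^*+A_2x_2^*=b$, and the number $D>0$ satisfies

$$\sigma\|A_1x_1^*-b_1\|^2+\sigma^{-1}\|\lambda^*\|^2\le D^2.$$

Multiplying $A_i$ and $b_i$ by $\sqrt\sigma$ divides multipliers by $\sqrt\sigma$ and penalties by $\sigma$. **We therefore take $\sigma=1$ from now on.** Write $u_i^*=A_ix_i^*-b_i$, so that $u_2^*=-u_1^*$.

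### 2.1 Subproblems, methods and error measures

A call $(i,\beta)$ with *center* $(s,\ell)\in\mathcal R^l\times\mathcal R^l$ returns

$$x\in\operatorname*{argmin}_{x'}\Big\{\theta_i(x')-\langle\ell,A_ix'\rangle+\frac\beta2\|A_ix'-b_i-s\|^2\Big\},\qquad u=A_ix-b_i,\qquad p=\ell-\beta(u-s).\tag{5}$$

**Definition 2.1.** A *method with schedule* $\mathcal S$ makes the calls of $\mathcal S$ in order. Its centers and its output are deterministic functions of $A_i$, $b_i$, $D$, $\mathcal S$ and the answers received so far.

This covers ADMM, scheme (3), and their variants with any relaxation, momentum, averaging or restart rule.

We say that $(x,p)$ is *certified* for block $i$ if $A_i^\top p\in\partial\theta_i(x)$. By the optimality condition, (5) always returns a certified pair. The two error measures are

$$\operatorname{Err}(x)=\max\big\{|\theta(x)-\theta^*|/D,\ \|A_1x_1+A_2x_2-b\|\big\},$$

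$$\operatorname{Res}(x,p)=\big(\|A_1x_1+A_2x_2-b\|^2+\|p_1-p_2\|^2\big)^{1/2},$$

where $\operatorname{Res}=+\infty$ unless both pairs $(x_i,p_i)$ are certified.

Define the convex function

$$\psi_i(p)=\sup_x\{\langle p,A_ix-b_i\rangle-\theta_i(x)\}.$$

Then $\theta_i(x)+\psi_i(p)\ge\langle p,A_ix-b_i\rangle$, with equality exactly for certified pairs. Let $G_i$ be the set of *images* $(A_ix-b_i,p)$ of certified pairs. This set is monotone.

For $\omega=(u,p)$ and $\varsigma>0$, put $\|\omega\|_{(\varsigma)}^2=\varsigma\|u\|^2+\varsigma^{-1}\|p\|^2$. We often describe $\omega$ by its *sum* $a=u+p$ and its *difference* $d=u-p$. These satisfy

$$\|a\|^2+\|d\|^2=2\|\omega\|^2,\qquad \|a\|^2-\|d\|^2=4\langle u,p\rangle.\tag{6}$$

**Lemma 2.1.** For every $a$, exactly one point of $G_i$ has sum $a$. Its difference $\Phi_i(a)$ is a nonexpansive function of $a$. Moreover, the point $\Pi_\varsigma(\omega)=(u,p)$ returned by the call $(i,\varsigma)$ with center $\omega$ satisfies

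$$\|\Pi_\varsigma(\omega)-\omega\|_{(\varsigma)}\le\sqrt2\,\operatorname{dist}_{(\varsigma)}(\omega,G_i).\tag{7}$$

**Proof.** A call with penalty $1$ and center $(a,0)$ gives existence. By monotonicity and (6), any two points of $G_i$ satisfy $\|d-d'\|\le\|a-a'\|$. This gives uniqueness and nonexpansiveness.

For (7), rescale to $\varsigma=1$. If $\omega$ has coordinates $(a,d)$, then $\Pi_1(\omega)$ has coordinates $(a,\Phi_i(a))$. For $\omega'\in G_i$ with coordinates $(a',d')$,

$$\sqrt2\,\|\Pi_1(\omega)-\omega\|=\|\Phi_i(a)-d\|\le\|a-a'\|+\|d-d'\|\le2\|\omega-\omega'\|.\qquad\square$$

### 2.2 The index and its properties

The empty schedule has index $0$.

**Lemma 2.2.** (i) For a concatenation $\mathcal S\mathcal S'$, we have $\sqrt{K(\mathcal S\mathcal S')}\le\sqrt{K(\mathcal S)}+\sqrt{K(\mathcal S')}$.

(ii) Let $\mathcal S_N$ consist of the first $N$ calls of an infinite schedule. If

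$$\sum_{k:\,i_k=1}q_k=\infty\quad\text{and}\quad\sum_{k:\,i_k=2}q_k=\infty,\tag{8}$$

then $K(\mathcal S_N)\to\infty$. Otherwise $K(\mathcal S_N)$ is bounded.

**Proof.** (i) Concatenate optimal selectors and use

$$J+J'+(Q+Q')^2\le\big(\sqrt{J+Q^2}+\sqrt{J'+Q'^2}\big)^2.$$

(ii) If the series of block $i$ converges, take $\pi\equiv i$. Suppose instead that (8) holds, and let $C$ be a positive integer. The schedule begins with $C$ consecutive segments, in each of which both blocks have total weight at least $C$. Once $\mathcal S_N$ contains these segments, any selector either changes inside all of them, so that $J>C$, or is constant on one of them, so that $Q\ge C$. $\square$

## 3 Algorithm and convergence results

We first give a step that lets calls with arbitrary penalties imitate the map $\Phi_i$. We then couple the two blocks and derive the ergodic and non-ergodic rates. Assumptions 2.1 and 2.2 are in force throughout.

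### 3.1 Algorithm

A call with a large penalty is centered between a target point and the running primal average, and its displacement is then magnified. A call with a small penalty is treated in the same way on the dual side. Querying near a running average is a standard device of accelerated methods [12, 17, 18], and the rule for $w$ below is a truncated form of Güler's rule [17].

Each block stores a clock $W\ge0$, vectors $a,d\in\mathcal R^l$, and averages $\bar x,\bar p$. We write $\bar u=A_i\bar x-b_i$ and suppress the block index on the stored quantities.

**Algorithm 3.1. One step of block $i$**

The data are a penalty $\beta$ of weight $q$, an input $c\in\mathcal R^l$, and an integer ceiling $j$ with $j-1\le W<j$.

**Step 1.** Set

$$w=\min\Big\{j-W,\ \tfrac12\big(q^2+\sqrt{q^4+4q^2W}\big)\Big\},\qquad W^+=W+w,\qquad\tau=\frac w{W^+},$$

$$\gamma=\max\{\tau,\min\{1,1/\beta\}\},\qquad\delta=\max\{\tau,\min\{1,\beta\}\}.$$

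**Step 2.** Set

$$a'=\frac{a+wc}{1+w},\qquad s=\frac{a'+d}2,\qquad\ell=\frac{a'-d}2.$$

Obtain $(x,u,p)$ from the call $(i,\beta)$ with center

$$\tilde s=\bar u+\gamma(s-\bar u),\qquad\tilde\ell=\bar p+\delta(\ell-\bar p).$$

**Step 3.** With $e=(u-\tilde s)/\gamma$ and $h=(p-\tilde\ell)/\delta$, set

$$a^+=a'-w(e+h),\qquad d^+=d+w(e-h),$$

$$\bar x^+=\bar x+\frac\tau\gamma(x-\bar x),\qquad\bar p^+=\bar p+\frac\tau\delta(p-\bar p).$$

When $W=0$ we have $\tau=\gamma=\delta=1$, so the initial averages play no role. The steps that take $W$ from $j-1$ to $j$ form *round* $j$ of the block. The *output* of that round is $\bar d^{\,j}=\sum wd$, summed over its steps, with $d$ taken before each step. The coefficients $w$ in a round sum to $1$.

Let $P(d_1,d_2)=(-d_2,-d_1)$. This is an orthogonal involution of $\mathcal R^{2l}$.

**Algorithm 3.2. Splitting with an arbitrary schedule**

**Step 0.** Choose $\nu\in[0,1]$ and $g,c^0\in\mathcal R^{2l}$. Set $(a_1,a_2)=c^0$, $(d_1,d_2)=P((1+\nu)c^0-\nu g)$, $W_1=W_2=0$ and $j=1$.

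**Step 1.** Read the next call $(i,\beta)$. If $W_i<j$, apply Algorithm 3.1 to block $i$ with input $c_i^{j-1}$ and ceiling $j$. Otherwise ignore the call. Repeat until $W_1=W_2=j$.

**Step 2.** Round $j$ is now complete. Record $\bar x^j=(\bar x_1,\bar x_2)$ and set

$$c^j=\frac{P(\bar d_1^{\,j},\bar d_2^{\,j})+\nu g}{1+\nu}.$$

Increase $j$ by one and return to Step 1.

**Remark 3.1.** The basic method has $\nu=0$ and $c^0=0$. Step 2 is then the coupling step of Peaceman–Rachford splitting [19] in the product space. Positive $\nu$ is used only in Section 3.3. Since the calls are read one at a time, all results of this section also hold for schedules chosen adaptively.

### 3.2 Ergodic convergence rate

**Lemma 3.1.** If Algorithm 3.2 has completed exactly $n$ rounds after reading $\mathcal S$, then $K(\mathcal S)\le6n+5$.

**Proof.** A step that does not reach its ceiling has $w=q\sqrt{W^+}$. Hence

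$$q\le2\big(\sqrt{W^+}-\sqrt W\big).\tag{9}$$

We define a selector round by round. If a completed round ends with a call to block $i$, select $i$ throughout that round, except at its last call, where we select the other block. During the unfinished round, select a block that has not reached its ceiling. Then $J\le2n+1$.

Every charged call is a step that does not reach its ceiling. By (9), the charged weight in round $j$ is at most $2(\sqrt j-\sqrt{j-1})$. Thus $Q\le2\sqrt{n+1}$ and $J+Q^2\le6n+5$. $\square$

For each step of Algorithm 3.1, define the auxiliary points

$$\hat u=s+e=\bar u+\frac{u-\bar u}\gamma,\qquad\hat p=\ell+h=\bar p+\frac{p-\bar p}\delta.$$

They need not lie in $G_i$. The next lemma shows that they are nevertheless monotone with respect to $G_i$ in the sum. For a reference point $(u^\circ,p^\circ)$, put

$$\Gamma_i=\theta_i(\bar x)+\psi_i(\bar p)-\langle\bar u,p^\circ\rangle-\langle u^\circ,\bar p\rangle+\langle u^\circ,p^\circ\rangle.$$

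**Lemma 3.2.** After one or more steps of block $i$, starting from $W=0$, we have

$$\sum w\langle\hat u-u^\circ,\hat p-p^\circ\rangle\ge W\Gamma_i\tag{10}$$

for every $(u^\circ,p^\circ)$. If $(u^\circ,p^\circ)\in G_i$, then $\Gamma_i\ge0$.

**Proof.** Step 3 gives $\bar u^+=(1-\tau)\bar u+\tau\hat u$, and likewise for $\bar p$. Hence $W\bar u=\sum w\hat u$ and $W\bar p=\sum w\hat p$. So (10) is equivalent to

$$\sum w\langle\hat u,\hat p\rangle\ge W\big(\theta_i(\bar x)+\psi_i(\bar p)\big).$$

After the first step this is an equality. In a later step, certification of $(x,p)$ gives

$$\langle u-\bar u,p\rangle\ge\theta_i(x)-\theta_i(\bar x),\qquad\langle u,p-\bar p\rangle\ge\psi_i(p)-\psi_i(\bar p).$$

Both $\gamma$ and $\delta$ lie in $[\tau,1]$, and at least one of them equals $1$. Therefore

$$\begin{aligned}
\langle\hat u,\hat p\rangle&=\langle u,p\rangle+(\gamma^{-1}-1)\langle u-\bar u,p\rangle+(\delta^{-1}-1)\langle u,p-\bar p\rangle\\
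&\ge\theta_i(\bar x)+\psi_i(\bar p)+\frac{\theta_i(x)-\theta_i(\bar x)}\gamma+\frac{\psi_i(p)-\psi_i(\bar p)}\delta.
\end{aligned}$$

Since $\tau/\gamma$ and $\tau/\delta$ lie in $(0,1]$, convexity yields

$$(1-\tau)\big(\theta_i(\bar x)+\psi_i(\bar p)\big)+\tau\langle\hat u,\hat p\rangle\ge\theta_i(\bar x^+)+\psi_i(\bar p^+).$$

Multiplying by $W^+$ completes the induction.

If $(u^\circ,p^\circ)$ is the image of a certified pair $(x^\circ,p^\circ)$, then

$$\Gamma_i=\big[\theta_i(\bar x)+\psi_i(p^\circ)-\langle\bar u,p^\circ\rangle\big]+\big[\theta_i(x^\circ)+\psi_i(\bar p)-\langle u^\circ,\bar p\rangle\big]\ge0.\qquad\square$$

**Lemma 3.3.** Let block $i$ start from $W=0$ and $(a,d)=(a^0,d^0)$, and perform $n$ rounds with arbitrary inputs $c^0,\dots,c^{n-1}$. For any $(u^\circ,p^\circ)$ with sum $a^\circ$ and difference $d^\circ$,

$$4n\Gamma_i+\sum_{j=1}^n\|\bar d^{\,j}-d^\circ\|^2\le\|a^0-a^\circ\|^2+\|d^0-d^\circ\|^2+\sum_{j=0}^{n-1}\|c^j-a^\circ\|^2.\tag{11}$$

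**Proof.** Consider one step. By (5), $h=-\kappa e$ with $\kappa=\beta\gamma/\delta$. The definitions of $\gamma$ and $\delta$ give $\max\{\kappa,1/\kappa\}=\max\{1,\tau/q^2\}$. Step 1 ensures $w\le1$ and $w\tau=w^2/W^+\le q^2$. Hence $w(\kappa+1/\kappa)\le2$, which implies

$$w^2(\|e\|^2+\|h\|^2)+2w\langle e,h\rangle\le0.$$

The point with coordinates $(a^+,d^+)$ is $(s-wh,\ell-we)$. Expanding and using the last inequality, we get

$$\begin{aligned}
\|s-wh-u^\circ\|^2+\|\ell-we-p^\circ\|^2\le{}&\|s-u^\circ\|^2+\|\ell-p^\circ\|^2\\
&+2w\langle s-u^\circ,\ell-p^\circ\rangle-2w\langle\hat u-u^\circ,\hat p-p^\circ\rangle.
\end{aligned}$$

By (6), twice this inequality reads

$$\|a^+-a^\circ\|^2+\|d^+-d^\circ\|^2\le(1+w)\|a'-a^\circ\|^2+(1-w)\|d-d^\circ\|^2-4w\langle\hat u-u^\circ,\hat p-p^\circ\rangle.$$

Convexity gives $(1+w)\|a'-a^\circ\|^2\le\|a-a^\circ\|^2+w\|c-a^\circ\|^2$. Now sum over all steps and apply (10). Within round $j$, Jensen's inequality gives $\sum w\|d-d^\circ\|^2\ge\|\bar d^{\,j}-d^\circ\|^2$, and (11) follows. $\square$

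We apply this to Algorithm 3.2. Choose reference points for the two blocks whose stacked sums and differences satisfy

$$(1+\nu)a^\circ=Pd^\circ+\nu g.\tag{12}$$

Then $\|\bar d^{\,j}-d^\circ\|=(1+\nu)\|c^j-a^\circ\|$ and $\|d^0-d^\circ\|=(1+\nu)\|c^0-a^\circ\|$. Adding (11) over the two blocks gives

$$4n(\Gamma_1+\Gamma_2)+2\nu\sum_{j=1}^n\|c^j-a^\circ\|^2\le\big(2+(1+\nu)^2\big)\|c^0-a^\circ\|^2.\tag{13}$$

**Theorem 3.1.** Run Algorithm 3.2 with $\nu=0$ and $c^0=0$ on any schedule with $K(\mathcal S)\ge6$. Then the number $n$ of completed rounds is positive, and

$$\operatorname{Err}(\bar x^n)\le\frac{6D}n\le\frac{66D}{K(\mathcal S)}.$$

**Proof.** Lemma 3.1 gives $n\ge1$, and hence $K(\mathcal S)\le11n$. Put $r=A_1\bar x_1^n+A_2\bar x_2^n-b$.

For any $\lambda$, the reference points $(u_i^*,\lambda)$ satisfy (12), and $\|a^\circ\|^2=2\|u_1^*\|^2+2\|\lambda\|^2$. Since $\psi_i(\bar p_i)-\langle u_i^*,\bar p_i\rangle\ge-\theta_i(x_i^*)$, inequality (13) yields

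$$\theta(\bar x^n)-\theta^*-\langle\lambda,r\rangle\le\frac3{2n}\big(\|u_1^*\|^2+\|\lambda\|^2\big).\tag{14}$$

The KKT conditions give $\theta(\bar x^n)-\theta^*\ge\langle\lambda^*,r\rangle$. If $r\ne0$, take $\lambda=\lambda^*-Dr/\|r\|$ in (14). The right side is then at most $6D^2/n$, so $\|r\|\le6D/n$. It follows that $\theta(\bar x^n)-\theta^*\ge-6D^2/n$. Taking $\lambda=0$ gives $\theta(\bar x^n)-\theta^*\le3D^2/(2n)$. $\square$

### 3.3 Non-ergodic convergence rate

A small KKT residual must be witnessed by certified pairs. A single call with an extreme penalty can move a point close to $G_i$ very far. The next lemma avoids this by changing the scale gradually.

**Lemma 3.4.** For $\omega\in\mathcal R^l\times\mathcal R^l$, there is a procedure that reads the calls of block $i$ online and has the following properties. The total weight that it reads never exceeds $605$. When it stops, it returns a certified pair whose image lies within $4\operatorname{dist}(\omega,G_i)$ of $\omega$.

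**Proof.** First consider the calls with $\beta\ge1$. Put $\omega^0=\omega$. Stage $j=0,1,\dots$ uses the scale $\varsigma=4^j$, and we write $\Delta_j=\operatorname{dist}_{(\varsigma)}(\omega^j,G_i)$.

If a call with $\beta\le4^j$ arrives during stage $j$, make it with center $\omega^j$ and stop. Use all other calls to run $128$ rounds of Algorithm 3.1, from $W=0$, on the block rescaled with $\sigma=\varsigma$. Initialize $(a,d)$ with the rescaled coordinates of $\omega^j$, and keep the input equal to the initial $a$. Let $\omega^{j+1}$ have this same sum, and let its difference be the mean of the $128$ outputs.

Apply (11) with reference point $\Pi_\varsigma(\omega^j)\in G_i$. Only the term $\|d^0-d^\circ\|^2$ remains on the right. By convexity and (7),

$$\|\omega^{j+1}-\Pi_\varsigma(\omega^j)\|_{(\varsigma)}\le\frac{\sqrt2\,\Delta_j}{\sqrt{128}}=\frac{\Delta_j}8.$$

Changing the scale by a factor $t\ge1$ changes the norm by at most a factor $\sqrt t$. Hence $\Delta_{j+1}\le\Delta_j/4$, and

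$$\|\omega^{j+1}-\omega^j\|\le2^j\big(\sqrt2+\tfrac18\big)\Delta_j\le2^{1-j}\Delta_0.$$

A stopping call in stage $j$ moves $\omega^j$ by at most

$$\sqrt\beta\cdot\sqrt2\cdot\sqrt{4^j/\beta}\;\Delta_j\le2^{1-j}\Delta_0.$$

The total displacement is therefore at most $4\Delta_0$.

A non-stopping call in stage $j$ has rescaled weight $2^jq\le1$. At most $128$ such calls reach a ceiling. By (9), the others have total rescaled weight at most $2\sqrt{128}<23$. So all non-stopping calls together have weight at most $\sum_{j\ge0}151\cdot2^{-j}=302$.

Feed the calls with $\beta<1$ to a second copy of this process, with scales $4^{-j}$ and stopping test $\beta\ge4^{-j}$. The same estimates hold. Stop when either copy stops. The total weight read is at most $302+302+1$. $\square$

We combine this lemma with the accumulative regularization technique of [20, 21], applied here to a monotone operator.

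**Algorithm 3.3. A run of level $m\ge0$**

**Step 0.** Set $z^0=g^0=0\in\mathcal R^{2l}$.

**Step 1.** For $j=0,\dots,m$, run $48/\nu_j$ rounds of Algorithm 3.2 with $\nu=\nu_j=2^{j-m}$, $g=g^j$ and $c^0=z^j$. Let $z^{j+1}$ be the mean of the vectors $c^1,c^2,\dots$ produced, and set $g^{j+1}=(g^j+z^{j+1})/2$.

**Step 2.** With $z=z^{m+1}$, set $u^\circ=(z+Pz)/2$ and $p^\circ=(z-Pz)/2$. Apply Lemma 3.4 to $(u_i^\circ,p_i^\circ)$ in each block, and return the two certified pairs.

**Theorem 3.2.** Perform runs of levels $m=0,1,2,\dots$ in succession. There is an absolute constant $C$ such that, after any schedule with $K(\mathcal S)\ge C$, at least one run is complete and the last completed run returns a point with

$$\operatorname{Res}(x,p)\le\frac{CD}{K(\mathcal S)}.$$

**Proof.** We first bound the residual of a run of level $m$. Put $\Phi=(\Phi_1,\Phi_2)$ and $M=I-P\Phi$. By Lemma 2.1, $M$ is monotone and $2$-Lipschitz. It vanishes at

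$$a^{-1}:=(u_1^*+\lambda^*,\,u_2^*+\lambda^*),\qquad\|a^{-1}\|\le\sqrt2D.$$

The operator $M_j(a)=M(a)+\nu_j(a-g^j)$ has a unique zero $a^j$, namely the fixed point of the contraction $a\mapsto(P\Phi(a)+\nu_jg^j)/(1+\nu_j)$. The coordinates $(a^j,\Phi(a^j))$ satisfy (12) and describe points of $G_1$ and $G_2$. Thus $\Gamma_1,\Gamma_2\ge0$, and (13) together with convexity gives

$$\|z^{j+1}-a^j\|\le\tfrac14\|z^j-a^j\|.$$

With $M_{-1}=M$ and $\nu_{-1}=0$, we have

$$M_j(a)=M_{j-1}(a)+(\nu_j-\nu_{j-1})(a-z^j).\tag{15}$$

Monotonicity of $M_{j-1}$ therefore gives $\langle z^j-a^j,a^j-a^{j-1}\rangle\ge0$. Consequently both $\|z^j-a^j\|$ and $\|a^j-a^{j-1}\|$ are at most $\varepsilon_j:=\|z^j-a^{j-1}\|$. Hence $\varepsilon_j\le4^{-j}\sqrt2D$. By (15) again,

$$M(a^j)-M(a^{j-1})=(\nu_j-\nu_{j-1})(z^j-a^j)-\nu_{j-1}(a^j-a^{j-1}),$$

and this vector has norm at most $\nu_j\varepsilon_j$. Summing, we obtain

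$$\|M(z)\|\le\sum_{j=0}^m\nu_j\varepsilon_j+2\varepsilon_{m+1}\le\tfrac52\sqrt2\,2^{-m}D.$$

The point $(u^\circ,p^\circ)$ has coordinates $(z,Pz)$. It lies at distance $\|M(z)\|/\sqrt2$ from the point of $G_1\times G_2$ with coordinates $(z,\Phi(z))$. Moreover, $u_1^\circ+u_2^\circ=0$ and $p_1^\circ=p_2^\circ$. Lemma 3.4 now gives

$$\operatorname{Res}\le\sqrt2\cdot4\cdot\frac{\|M(z)\|}{\sqrt2}\le15\cdot2^{-m}D.\tag{16}$$

Next we bound the index of the calls read by a complete or partial run. By Lemma 3.1, stage $j$ of Step 1 reads a segment of index at most $293\cdot2^{m-j}$. For Step 2, select throughout the block that stops last, or one that has not stopped. This segment has index at most $1+605^2$.

By Lemma 2.2(i) and summation of two geometric series, runs $0,\dots,m$ together read a schedule of index at most $C_02^m$, with $C_0$ absolute. Let $m$ be the first level not completed after $\mathcal S$. Then $K(\mathcal S)\le C_02^m$. If $K(\mathcal S)>C_0$, then $m\ge1$, and (16) for level $m-1$ gives $\operatorname{Res}\le30C_0D/K(\mathcal S)$. Take $C=30C_0$. $\square$

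## 4 Optimality of the rate

We now build a hard problem from an optimal selector. Paths that alternate between two functions and the resisting rotation argument are standard [16, 22]. The additional step is to assign a cheap edge to each charged call, designed so that the penalty of that call cancels the coupling across the edge. A similar cancellation underlies the matrix pencils of rational Krylov methods [23].

### 4.1 A worst-case problem

Let $\mathcal S$ be nonempty, and fix a selector $\pi$ with $K:=K(\mathcal S)=J+Q^2$. We construct a path of scalar variables $\xi_0,\dots,\xi_T$, in which edge $t$ joins $\xi_{t-1}$ to $\xi_t$. Assign $\xi_0$ to block $\pi(1)$. For $k=1,\dots,N$, do the following in order.

- If $k>1$ and $\pi(k)\ne\pi(k-1)$, append an edge of type I.
- If call $k$ is charged, append an edge $t$, of type II when $\beta_k\ge1$ and of type III when $\beta_k<1$. Give it the parameters $r_t=q_k/(4Q)$ and $v_t=16Qq_k$.

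Let $t_k$ be the number of edges after call $k$ has been processed, with $t_0=0$. Finally append one more edge of type I, so that $T=t_N+1\le2N$.

The endpoints of an edge belong to different blocks for type I, and to the same block for types II and III. Thus $\xi_{t_k}$ belongs to block $\pi(k)$. Each edge of type II also has a free scalar variable $y_t$, which belongs to the block that does not own its endpoints.

Write $\bar\xi_t=(\xi_{t-1}+\xi_t)/2$ and $\Delta\xi_t=\xi_t-\xi_{t-1}$. The objective is the sum of the costs in the following table, and there is one constraint row for each $t=0,\dots,T$.

| Row | Cost | Constraint |
|---|---|---|
| $t=0$ | $0$ | $\xi_0=1$ |
| type I | $0$ | $\Delta\xi_t=0$ |
| type II | $(\Delta\xi_t)^2/(2r_t)$ | $\sqrt{v_t}\,\bar\xi_t+y_t=0$ |
| type III | $r_t\bar\xi_t^{\,2}/2$ | $\Delta\xi_t/\sqrt{v_t}=0$ |

Collecting the variables of block $i$ in a vector $\chi_i$, we obtain

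$$\min\{\varphi_1(\chi_1)+\varphi_2(\chi_2)\mid B_1\chi_1+B_2\chi_2=e_0\},\tag{17}$$

where $e_0$ is the unit vector of row $0$. We use $b_1=b_2=e_0/2$. Setting $v_t=1$ and $r_t=0$ for row $0$ and for type I, we have

$$\sum_tr_t\le\frac14,\qquad L:=\sum_tv_t=1+J+16Q^2\le16K.\tag{18}$$

Each $B_i$ has full column rank. Indeed, if block $i$ owns $\xi_t$, then row $t$ of $B_i$ involves $\xi_t$ and at most one other variable, $\xi_{t-1}$. If it owns $y_t$, then that row involves only $y_t$.

**Lemma 4.1.** Suppose that call $k$ is made on (17) with a center for which $s+\ell/\beta_k$ is supported on rows $0,\dots,t_{k-1}$. Then the returned vector $u$ is supported on rows $0,\dots,t_k$.

**Proof.** The subproblem minimizes a strictly convex quadratic whose linear terms come only from rows $0,\dots,t_{k-1}$. Put $t=t_k$.

Suppose first that call $k$ is not charged. Then $\xi_t$ does not belong to the called block. The variables of that block with index at most $t$ occur only in rows and edges up to $t$. Its other variables occur only in later rows and edges. The latter group is decoupled and has no linear term, so it vanishes at the minimizer.

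Suppose next that call $k$ is charged. Then $t>t_{k-1}$, and edge $t$ was created for this call. The coefficient of $\xi_{t-1}\xi_t$ in the subproblem is

$$-\frac1{r_t}+\frac{\beta_kv_t}4\quad\text{for type II},\qquad\frac{r_t}4-\frac{\beta_k}{v_t}\quad\text{for type III}.$$

It is zero in both cases, because $r_tv_t=4q_k^2$. The variables of the called block with index at least $t$ are therefore decoupled from the earlier ones. They have no linear term, so they vanish. $\square$

**Lemma 4.2.** Problem (17) has a KKT point with $\|u_1^*\|^2+\|\lambda^*\|^2\le20K$. Let $\varphi^*$ be its optimal value. Consider any point with $\xi_T=0$, objective value $\varphi$ and constraint violation $\rho=\|B_1\chi_1+B_2\chi_2-e_0\|$. Then:

(i) $\varphi-\varphi^*\ge1$ or $\rho\ge1/(16\sqrt K)$;

(ii) $\operatorname{Res}\ge1/(5\sqrt K)$ for every choice of $p_1,p_2$.

**Proof.** For an arbitrary point, let $Y=\max_t|\xi_t-1|$. Summing along the path and applying the Cauchy–Schwarz inequality to row $0$ and the rows of types I and III gives

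$$Y\le\sum_{\text{type II}}|\Delta\xi_t|+\sqrt L\,\rho.\tag{19}$$

By (18), the sum in (19) is at most $\sqrt{\varphi/2}$. The choice $\xi\equiv1$, $y_t=-\sqrt{v_t}$ is feasible, so $\varphi^*\le1/8$. If $\xi_T=0$ and $\sqrt L\rho\le1/4$, then (19) gives $\varphi\ge9/8$. Since $\sqrt L\le4\sqrt K$, this proves (i).

Now let $(\chi_i,p_i)$ be any certified pairs. They make the function

$$\Lambda=\sum_{i=1}^2\big[\varphi_i(\chi_i)-\langle p_i,B_i\chi_i\rangle\big]$$

stationary in $\chi$. Write $\Lambda=\sum_t\Lambda_t$, where $\Lambda_t$ collects the terms of edge and row $t$, and put $\eta_t=\partial\Lambda_t/\partial\xi_t$. Stationarity gives $\eta_T=0$ and $\partial\Lambda_t/\partial\xi_{t-1}=-\eta_{t-1}$. On a row of type II, it also forces the multiplier of the block owning $y_t$ to vanish. Consequently,

$$|\eta_t-\eta_{t-1}|=\begin{cases}\sqrt{v_t}\,|(p_1-p_2)_t|,&\text{types I and II},\\ r_t|\bar\xi_t|,&\text{type III}.\end{cases}$$

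It follows that

$$H:=\max_t|\eta_t|\le\sqrt L\,\|p_1-p_2\|+\frac{1+Y}4.\tag{20}$$

On an edge of type II we have $\Delta\xi_t=r_t(\eta_t+\eta_{t-1})/2$, so the sum in (19) is at most $H/4$. Combining (19) and (20),

$$\frac{15Y-1}{16}\le\sqrt L\Big(\frac{\|p_1-p_2\|}4+\rho\Big)\le\sqrt{17K}\,\operatorname{Res}.\tag{21}$$

If $\xi_T=0$, then $Y\ge1$, and (ii) follows from $7/(8\sqrt{17})>1/5$.

Finally, (17) is a feasible equality-constrained convex quadratic program that is bounded below, so it has a KKT point. There, (21) and (20) give $Y\le1/15$ and $H\le4/15$. The table then shows that $|(u_1^*)_t|\le\frac{16}{15}\sqrt{v_t}$. The magnitude $|\lambda_t^*|$ equals $|\eta_t|$ on row $0$ and on type I, equals $0$ on type II, and equals $\sqrt{v_t}\,|\eta_t+\eta_{t-1}|/2$ on type III. Hence

$$\|u_1^*\|^2+\|\lambda^*\|^2\le\frac{272}{225}L\le20K.\qquad\square$$

### 4.2 The lower bound

**Theorem 4.1.** Let $\mathcal S$ be a schedule of length $N\ge1$, and let $D>0$. For every method with schedule $\mathcal S$, there is a problem (1) satisfying Assumptions 2.1 and 2.2 on which the output obeys

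$$\operatorname{Err}(x)\ge\frac D{72K(\mathcal S)},\qquad\operatorname{Res}(x,p)\ge\frac D{23K(\mathcal S)}.$$

The problem has $A_1=A_2=I_{3N+3}$, $b_1=b_2=0$, convex quadratic objectives and affine sets $\mathcal X_i$.

**Proof.** Replace $e_0$ in (17) by $\zeta e_0$, where $\zeta=D/\sqrt{20K}$. This multiplies the distances and residuals in Lemma 4.2 by $\zeta$ and the objective values by $\zeta^2$. It does not affect Lemma 4.1.

Define $f_i(B_i\chi-\zeta e_0/2)=\varphi_i(\chi)$, with $f_i=+\infty$ elsewhere. For a matrix $U$ with orthonormal columns $U_0,\dots,U_T\in\mathcal R^{3N+3}$, consider

$$\min\{f_1(U^\top x_1)+f_2(U^\top x_2)\mid x_1+x_2=0\}.$$

This problem has the stated form and the same optimal value as the scaled problem (17). Its KKT point $(Uu_1^*,Uu_2^*,U\lambda^*)$ satisfies Assumption 2.2. Put $z=s+\ell/\beta$. A call $(i,\beta)$ returns

$$x=z+U(u-U^\top z),\qquad u=\operatorname*{argmin}_{u'}\Big\{f_i(u')+\frac\beta2\|u'-U^\top z\|^2\Big\}.\tag{22}$$

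We choose $U$ while the method runs. Fix $U_0$ arbitrarily. Once the method has chosen its $k$th vector $z^k$, choose the columns $U_t$ with $t_{k-1}<t\le t_k$ orthogonal to $z^1,\dots,z^k$ and to all earlier columns. Every later column will also be chosen orthogonal to $z^k$. Thus $U^\top z^k$ is supported on rows $0,\dots,t_{k-1}$. By Lemma 4.1 and (22), the answer depends only on the columns already chosen.

After the method has produced its output $(x_1,x_2)$, choose $U_T$ orthogonal to the other columns, to all $z^k$, and to $x_1,x_2$. This is possible because $T+N+2<3N+3$. The method is deterministic, so it reproduces the same run on the completed problem.

If some $x_i\notin\mathcal X_i$, both errors are infinite. Otherwise $(U^\top x_1,U^\top x_2)$ corresponds to a point of the scaled problem (17) with $\xi_T=0$ and the same objective value. Certificates $p_i$ pull back to certificates $U^\top p_i$, and $U^\top$ does not increase norms. Lemma 4.2 therefore gives

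$$\operatorname{Err}\ge\min\Big\{\frac{\zeta^2}D,\ \frac\zeta{16\sqrt K}\Big\}\ge\frac D{72K},\qquad\operatorname{Res}\ge\frac\zeta{5\sqrt K}\ge\frac D{23K}.\qquad\square$$

### 4.3 Discussion

By the *optimal error* of a schedule we mean the infimum, over the methods of Definition 2.1, of the supremum of $\operatorname{Err}$ or $\operatorname{Res}$ over all problems satisfying Assumptions 2.1 and 2.2, in all dimensions. By Theorems 3.1, 3.2 and 4.1, both optimal errors are $\Theta(D/K(\mathcal S))$ once the index exceeds an absolute constant. Lemma 2.2(ii) then gives an exact convergence criterion.

**Corollary 4.1.** Along an infinite schedule, the optimal error tends to zero if and only if (8) holds.

In particular, geometric growth or decay of the penalty in either block rules out every dimension-free convergence guarantee for deterministic methods. We next return to the subproblems of SGADMM.

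**Corollary 4.2.** Consider $N$ sweeps with the penalties of (3), where $\beta=\sigma=1$ and sweep $k$ uses the factor $\alpha_k\ge1$. Put

$$\Psi_N=\min_{I\subseteq\{1,\dots,N\}}\Big\{|I|+\Big(\sum_{k\le N,\ k\notin I}\alpha_k^{-1/2}\Big)^2\Big\}.$$

Then $1+\Psi_N/2\le K\le1+2\Psi_N$. For $\alpha_k=k^s$, the optimal error behaves as follows as $N\to\infty$.

| Exponent | Optimal error |
|---|---|
| $0\le s\le1$ | $\Theta(D/N)$ |
| $1<s<2$ | $\Theta(D/N^{2-s})$ |
| $s=2$ | $\Theta(D/\log^2N)$ |
| $s>2$ | bounded away from zero |

**Proof.** Given $I$, select block 1 everywhere except at the block-1 calls of the sweeps in $I$. Then $J\le2|I|+1$ and $Q=\sum_{k\notin I}\alpha_k^{-1/2}$.

Conversely, given a selector, let $I$ be the set of sweeps within which it changes. Then $|I|\le J-1$, and every other sweep contains a charged call of weight at least $(2\alpha_k)^{-1/2}$. This proves the two bounds on $K$.

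For $\alpha_k=k^s$, the minimum is attained at some $I=\{1,\dots,n\}$. The choices $n=N$ and $n=0$ give the upper estimates for $\Psi_N$. For $s<2$, the lower estimates follow by separating $n\ge N/2$ from $n<N/2$. For $s=2$, separate $n\ge\sqrt N$ from $n<\sqrt N$. $\square$

**Remark 4.1.** The quantity $\Psi_N$ is nonincreasing in each $\alpha_k$. With errors measured at the scale $\sigma=\beta$, enlarging $\alpha$ therefore never improves the best attainable order. On the other hand, any sequence with $1\le\alpha_k=\mathcal O(k)$ retains the order $1/N$, however irregular it is. These statements concern the best use of the subproblems of (3), not its particular multiplier rule.

The value of $\Psi_N$ does not depend on the order of the sweeps. When the two penalties are not comparable, timing becomes decisive.

**Example 4.1.** Divide the sweeps into periods $2^j\le k<2^{j+1}$. In even periods, give block 1 the penalty $1$ and block 2 the penalty $4^k$. In odd periods, exchange them.

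Selecting the block with the large penalty gives $K\le2+\log_2N$ after $N$ sweeps. Conversely, for any selector, each pair of consecutive complete periods contains a change of the selector or a charged call of weight $1$. Thus $K=\Theta(\log N)$, and the optimal error is $\Theta(D/\log N)$.

Now use either one of these two sequences in both blocks. For $N\ge4$, at least $N/8$ sweeps have penalty $1$. Each of them contains a change of the selector or a charged call of weight $1$. Hence $K=\Theta(N)$, and the optimal error is $\Theta(D/N)$.

## 5 Conclusions

For two-block convex programs with a KKT point and exactly solvable subproblems, the index (4) determines the optimal dimension-free accuracy of every schedule whose index exceeds an absolute constant. The term $J$ accounts for exchanges of information between the blocks, and the term $Q^2$ accounts for progress within a block. The upper bounds are attained online, so advance knowledge of the schedule is worth at most a constant factor.

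The lower bound concerns deterministic methods and problems whose dimension grows with the schedule. We have bounded errors and residuals but have not proved convergence of the iterates themselves. The constants, especially in Theorem 3.2, are not optimized, and we have not tested the methods numerically. Whether the same index governs randomized methods and inexact subproblems remains open.
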